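# COMPLETE REDUCTION OF POLYNOMIAL AND ANALYTIC CONSTRAINTS WITH A COMPACT ADMISSIBLE SET

Claude

*Autonomous unpublished manuscript*

Let $U$ be an open subset of $R^n$, let $G$ and $H$ be real analytic maps of $U$ into $R^k$ and $R^l$, and let $f$ be a real-valued function on $R^n$. Our subject is the problem

$$f(x)\to\inf,\quad G(x)\leqslant 0,\quad H(x)=0. \tag{1}$$

Throughout, the admissible set $S$ is non-empty and compact. For questions which are local at $x_0$, this is arranged by adding a constraint $|x-x_0|^2\leqslant\delta$. More generally, $S$ may be any non-empty compact set of the form

$$S=\bigcup_j\bigcap_i\{x\in U\colon g_{ij}(x)\geqslant 0\}, \tag{2}$$

with finitely many analytic functions $g_{ij}$. We speak of the *polynomial case* if $U=R^n$ and the $g_{ij}$ are polynomials. This case covers all compact semialgebraic sets ([3], Theorem 2.7.2).

Rolewicz [16] showed that an inequality constraint can locally be replaced by an equality, provided that its multiplier is uniformly positive and the differential of the constraints is surjective. His purpose was to transfer optimality conditions of higher order to a simpler problem. His Examples 5–7, all of them polynomial, are directed against dropping either hypothesis.

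We shall prove that, once a change of variables is allowed, all the constraints can be removed, with no constraint qualification and no assumption on multipliers. Problem (1) is replaced by

$$F(w)=f\big(P(w)\big)+c\rho(w)\to\inf,\quad w\in\Omega, \tag{3}$$

where $\Omega$ is open and $P$, $\rho$ are analytic and depend only on $S$. In the polynomial case they are polynomials and $\Omega$ is a whole Euclidean space. If $f$ has a bounded Lipschitz gradient and $c$ is large, then $P$ maps the local solutions of (3) onto the local solutions of (1).

Differentiable exact penalty functions go back to Fletcher [8] (see also [6]). They involve derivatives of $f$ and require regular constraints. The penalty functions of [12] and [7] use an additional variable and are smooth only where it is non-zero, that is, away from the solutions. For arbitrary analytic constraints, exact penalties were obtained in [18] and [14]. These are fractional powers of the residual, and in general they are not differentiable on $S$. The role of openness in preserving local minima under a parametrization was established in [13].

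THEOREM 1. *Let $S$ be a non-empty compact set of the form* (2). *There are an open set $\Omega\subset R^N$ and analytic maps $P\colon\Omega\to R^n$, $\rho\colon\Omega\to[0,\infty)$ such that $W=\{w\colon\rho(w)=0\}$ is compact and*

(i) *$P(W)=S$, and the map $P\colon W\to S$ is open;*

(ii) *$\operatorname{dist}(P(w),S)\leqslant\min\big(\rho(w),\rho(w)^2\big)$ for all $w\in\Omega$;*

(iii) *if $|\nabla f|\leqslant L$ on $R^n$, $\nabla f$ is Lipschitz with constant $L$, and $c>L$, then every local solution of* (3) *belongs to $W$.*

*In the polynomial case we can take $\Omega=R^N$ and polynomials $P$, $\rho$ with $\rho(w)\to\infty$ as $|w|\to\infty$.*

This is an existence theorem, and we give no estimate of $N$ or of the degrees. It concerns finitely many variables, so it does not contain the theorem of [16], which holds in Banach spaces.

The proof rests on four lemmas. They construct a Newton step for a singular system of equations which becomes regular after suitable continuous functions are adjoined as new variables. The closest precedent known to us is the theorem of Cortiñas and Thom [5] that rings of continuous functions behave like smooth algebras in Hochschild homology. The use of arbitrarily small powers of a function is borrowed from almost ring theory [10].

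By a *variety* we mean a compact set $X\subset R^n$ which is the zero set of an analytic map defined in a neighbourhood of $X$. In the polynomial case, up to the end of Lemma 4, "analytic" is to be read as "polynomial", and that neighbourhood is the whole space. The letter $C$ denotes positive constants which may change from line to line.

A compact set (2) is the projection of the variety in the variables $x,a_{ij},b_{ij}$ given by

$$g_{ij}(x)=a_{ij}^2-b_{ij}^2,\quad a_{ij}b_{ij}=0,\quad \prod_j\sum_i b_{ij}^2=0. \tag{4}$$

The projection is open. Indeed, a continuous section $a_{ij}=\pm(g_{ij}^+)^{1/2}$, $b_{ij}=\pm(g_{ij}^-)^{1/2}$ passes through each point of the variety.

Fix a variety $X$. Let $\mathcal O$ be the ring of germs of analytic functions along $X$; in the polynomial case $\mathcal O=R[x]$. We write $g'$ for the Jacobian matrix of a map depending on $x$ alone, and $dp$ for the Jacobian matrix of $p$ with respect to all its variables. We shall use four known facts.

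(F1) *Łojasiewicz inequality* ([2], Theorem 6.4). Let $a,b$ be continuous subanalytic functions on a compact subanalytic set, and let $a=0$ wherever $b=0$. Then $|a|\leqslant C|b|^\alpha$ for some rational $\alpha>0$.

(F2) The rings $\mathcal O[t_1,\dots,t_m]$ are Noetherian, regular and excellent. The completion of such a ring at a point of $X\times R^m$ is the ring of formal power series at that point ([9]; [1], Chapter VIII).

(F3) There are varieties $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=X$, given by equations $h_j=0$ with entries in $\mathcal O$, with the following properties. The set $Y_j=X_j\setminus X_{j-1}$ is empty or a manifold of dimension $j$, on which $h_j'$ has rank $n-j$. If points of $Y_j$ tend to $x\in Y_i$ and their tangent spaces tend to $T$, then $T_xY_i\subset T$. This is Whitney's theorem ([19], §19), applied to the complex zero set of the equations of $X$, with a filtration invariant under conjugation.

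(F4) *Resolution of singularities* ([11], [17]). A reduced excellent ring containing the rationals has an ideal whose zeros lie in the singular locus and whose blowing-up is regular.

A *tower* over $X_j$ is a finite sequence $\theta=(\theta_1,\dots,\theta_m)$ of continuous functions on $X_j$ in which each term is either a *root*,

$$\theta_i=a^{1/K},\quad a\geqslant0,$$

or a *quotient*,

$$b\theta_i=a,\quad \theta_i=0\ \text{ wherever }\ b=0.$$

Here $K$ is a positive integer, and $a,b$ are elements of $\mathcal O[t_1,\dots,t_{i-1}]$ evaluated at $(x,\theta_1(x),\dots,\theta_{i-1}(x))$.

The graph $\Gamma$ of a tower is compact and semianalytic. It is of the form (2). Indeed, a root is described by $t_i^K=a$, $t_i\geqslant0$, and by (F1) a quotient is described by $bt_i=a$, $t_i^{2K}\leqslant Cb^2$ for suitable $K$ and $C$.

The *ideal of the tower* is the ideal $J\subset\mathcal O[t]$ of all elements vanishing on $\Gamma$. When a tower is prolonged by new terms, the old ideal is contained in the new one. Congruences between vectors are understood entrywise.

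For a given $j\geqslant 0$ put

$$M=Y_j,\qquad e=|h_{j-1}|^2,$$

where $h_{-1}=1$. We call a tower over $X_j$ *regular* if its radicands $a$ and its denominators $b$ have no zeros on $M$. A regular tower remains regular if we adjoin $e^{1/K}$. It also remains regular if we adjoin a continuous function which vanishes on $X_{j-1}$ and equals $a/b$ on $M$, where $b$ has no zeros on $M$. Such a function is a quotient for the pair $ea$, $eb$.

LEMMA 1. *The terms of any tower over $X_{j-1}$ are restrictions of terms of a regular tower over $X_j$.*

*Proof.* We extend the terms one after another. A root $a^{1/K}$ is extended by $(a^2+e)^{1/(2K)}$.

For a quotient, (F1) gives $|a|\leqslant C|b|^{1+\alpha}$ on $X_{j-1}$. Applying (F1) to the positive part of $|a|-C|b|^{1+\alpha}$, we get

$$|a|\leqslant C|b|^{1+\alpha}+Ce^{\beta}\quad\text{on } X_j$$

for some $\beta>0$. Adjoin $s=e^{1/K}$ with $1/K<\beta$. Then

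$$\frac{|ab|}{b^2+s}\leqslant C|b|^\alpha+Ce^{\beta-1/(2K)}.$$

Hence $ab/(b^2+s)$, taken to be zero where $b=s=0$, is continuous. It extends the given quotient, and its denominator is positive on $M$. ∎

The point of the next lemma is that $\mu$ does not depend on $K$.

LEMMA 2. *Suppose that $M\neq\emptyset$, and let $\theta$ be a regular tower over $X_j$ with ideal $J$. There is an integer $\mu\geqslant1$ with the following property. For every $K$ there are a regular prolongation of $\theta$, with ideal $J^*$, which contains $e^{1/K}$, and a vector $\psi$ with entries in $J^*$ such that*

$$\sigma^\mu p\equiv dp\cdot\psi\pmod{(J^*)^2}\quad\text{for all } p\in J. \tag{5}$$

*Here $\sigma$ is the variable corresponding to $e^{1/K}$.*

*Proof.* Let $\mathcal R=\mathcal O[t]$. Let $\Gamma_M$ be the part of $\Gamma$ over $M$, and let $I\supset J$ be the ideal of elements vanishing on $\Gamma_M$.

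The reduced ring $\mathcal R/I$ is regular at every point of $\Gamma_M$. To see this, take $n-j$ entries of $h_j$ with independent differentials at the point, together with the equations $t_i^K-a$ and $bt_i-a$ of the tower. Since the tower is regular, all these functions have independent differentials, and they define $\Gamma_M$ near the point. Every element of $I$ therefore belongs to the ideal which they generate in the power series ring. By (F2) and faithful flatness of completion, the same holds in the local ring of $\mathcal R$.

Let $z_0,\dots,z_r$ generate an ideal of $\mathcal R/I$ given by (F4). They have no common zero on $\Gamma_M$. The functions

$$y_{ik}=z_iz_k\big/(z_0^2+\dots+z_r^2)$$

are bounded on $\Gamma_M$. Over $\mathcal R/I$ they generate the ring of the affine open part of the blowing-up on which the quadratic form $\sum z_i^2$ is non-zero. Thus $\mathcal R[y]/\tilde I$ is regular, where $\tilde I$ is the ideal of the graph of $(\theta,y)$ over $M$. Let $E$ be the closure of this graph. It is compact.

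Consider those $\gamma\in\mathcal R[y]$ for which there is a vector $\chi$ with entries in $\tilde I$ such that

$$\gamma p\equiv dp\cdot\chi\pmod{\tilde I^2}\quad\text{for all } p\in\tilde I. \tag{6}$$

They form an ideal. We claim that it has no zero on $E$.

At a point of $E$, by regularity, $\tilde I$ is generated locally by a column $u$ of its elements with independent differentials. Hence there is a $\gamma_1$, non-zero at the point, such that each $p\in\tilde I$ satisfies $\gamma_1p=a_p\cdot u$ for some row $a_p$. By Cramer's rule there are a matrix $B$ and a $\gamma_2$, non-zero at the point, with $du\cdot B=\gamma_2\,\mathrm{Id}$. Since $\gamma_1\,dp\equiv a_p\cdot du \pmod{\tilde I}$, formula (6) holds with $\gamma=\gamma_1\gamma_2$ and $\chi=\gamma_1Bu$. This proves the claim.

Taking a finite sum of squares, we find a $\gamma$ satisfying (6) which is positive on $E$. Add the bounded function $y_0=1/\gamma$ to the list $y$, and enlarge $\tilde I$ accordingly. Then $1-y_0\gamma\in\tilde I$. The elements of $J$ do not depend on $y$, so we obtain

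$$p-dp\cdot\chi_0\in\tilde I^2\quad\text{for } p\in J, \tag{7}$$

where $\chi_0$ consists of the entries of $y_0\chi$ corresponding to $x$ and $t$.

For each of finitely many generators $p$ of $J$, write (7) as a sum of products of two elements of $\tilde I$. Let $\nu$ bound the degrees in $y$ of these elements and of $\chi_0$, and put $\mu=2\nu+2$.

Now let $K$ be arbitrary. Adjoin $s=e^{1/K}$ and the functions $sy$, extended by zero to $X_{j-1}$. They are continuous because $y$ is bounded. Call the corresponding variables $\sigma$ and $\eta$. If $q\in\tilde I$ has degree at most $\nu$ in $y$, then

$$\sigma^{\nu+1}q(x,t,\eta/\sigma)\in J^*.$$

Substituting $y=\eta/\sigma$ in (7) and multiplying by $\sigma^\mu$, we get (5) for the generators, with $\psi=\sigma^\mu\chi_0(x,t,\eta/\sigma)$. Modulo $(J^*)^2$, both sides of (5) are $\mathcal R$-linear in $p\in J$. Hence (5) holds for all $p\in J$. ∎

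LEMMA 3. *For every $j$ there are a tower $\theta$ over $X_j$, with ideal $J$, and a $P\in\mathcal O[t]^n$ such that $P\equiv x\pmod J$ and*

$$g+g'\cdot(P-x)\in J^2\quad\text{for every } g\in\mathcal O\text{ vanishing on } X_j, \tag{8}$$

$$\operatorname{Im}dP\big(x,\theta(x)\big)\subset T_xY_i\quad\text{for } x\in Y_i,\ i\leqslant j. \tag{9}$$

*Proof.* For $j=-1$ we take the empty tower and $P=0$. Suppose that $P_0$ and a tower with ideal $J_0$ have been found for $j-1$. We may assume $M\neq\emptyset$. By Lemma 1 we pass to a regular tower over $X_j$. We shall prolong it twice, and $J$ will always denote the current ideal.

Let $g$ be a column of generators of the ideal of $X_j$ in $\mathcal O$, and put $g[P]=g+g'\cdot(P-x)$. It is enough to prove (8) for these generators.

The entries of $x-P_0$ belong to $J_0$. The entries of $g[P_0]$ are finite sums of products $ab$ with $a,b\in J_0$. These finitely many elements of $J_0$ define functions on $X_j$ which vanish on $X_{j-1}$. Let $s=e^{1/K}$. By (F1), if $K$ is large, their quotients by $s^2$ extend continuously by zero to $X_{j-1}$. Adjoin $s$ and these quotients. We get new variables $\sigma,\tilde a,\tilde b,\eta$ with

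$$a\equiv\sigma^2\tilde a,\quad b\equiv\sigma^2\tilde b,\quad x-P_0\equiv\sigma^2\eta\pmod J.$$

Put $P_1=P_0+\sigma^2\eta$. Then $P_1\equiv x\pmod J$. Since $(a-\sigma^2\tilde a)(b-\sigma^2\tilde b)\in J^2$, the vector $g[P_1]=g[P_0]+\sigma^2g'\eta$ is congruent modulo $J^2$ to a vector of the form $\sigma^2r_0$. As $g[P_1]$ vanishes on $\Gamma$, so does $r=\sigma r_0$. Thus

$$g[P_1]\equiv\sigma r\pmod{J^2},\qquad r\equiv0\pmod J. \tag{10}$$

Differentiation of (10) gives

$$g'\,dP_1=s\,dr\quad\text{on }\Gamma. \tag{11}$$

For $x\in M$ let $\Pi(x)$ be the orthogonal projection onto $T_xM=\operatorname{Ker}g'(x)$. Its entries are quotients of elements of $\mathcal O$ with a denominator which has no zeros on $M$. Indeed, if $\det(\lambda+g'^{T}g')=\lambda^j\pi(\lambda)$ on $M$, then $\Pi=\pi(-g'^{T}g')/\pi(0)$. Put

$$\Phi(x)=\big(\mathrm{Id}-\Pi(x)\big)\,dP_1\big(x,\theta(x)\big).$$

By (11), $g'\Phi=s\,dr$ on $M$. Over $X_{j-1}$ we have $dP_1=dP_0$. Hence (9) for $P_0$, together with (F3), shows that $\Phi$ extends continuously by zero to $X_{j-1}$.

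Let $\mu$ be the integer given by Lemma 2 for the present tower. By (F1) we can choose $K_1$ so large that, for $s_1=e^{1/K_1}$, both $\Phi/s_1^\mu$ and $s/s_1^\mu$ extend continuously by zero to $X_{j-1}$. Take the prolongation and the vector $\psi$ which Lemma 2 gives for $K_1$, and let $\sigma_1$ be the variable corresponding to $s_1$. Adjoin also $\Phi/s_1^\mu$ and $s/s_1^\mu$, with variables $B$ (a matrix) and $\beta$. Then

$$g'B\equiv\beta\,dr,\qquad \sigma\equiv\beta\sigma_1^\mu\pmod J. \tag{12}$$

Put $P=P_1-B\psi$. Clearly $P\equiv x\pmod J$. By (10), (12) and (5),

$$g[P]\equiv\sigma r-\beta\,dr\cdot\psi\equiv(\sigma-\beta\sigma_1^\mu)\,r\equiv0\pmod{J^2}.$$

This is (8). Differentiating it, we obtain $g'\,dP=0$ on $\Gamma$, which gives (9) on $M$. Over $X_{j-1}$ both $B$ and $\psi$ vanish, so $dP=dP_0$ there, and (9) holds by induction. ∎

LEMMA 4. *For every non-empty compact set $S$ of the form* (2) *there are a variety $Z=\{p=0\}$ and a map $Q$, analytic near $Z$, such that $Q\colon Z\to S$ is an open surjection and*

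$$\operatorname{dist}\big(Q(z),S\big)\leqslant C|p(z)|^2 \tag{13}$$

*near $Z$. In the polynomial case* (13) *holds on every bounded set, with $C$ depending on that set.*

*Proof.* By (4) we may suppose that $S$ is a variety $X=\{g=0\}$. Apply Lemma 3 with $j=n$. The map $P$ is a homeomorphism of $\Gamma$ onto $X$.

Let $X^1=\{g^1=0\}$ be the variety (4) which projects onto $\Gamma$. We include generators of $J$ among its equations $g^1$. Then $P\colon X^1\to X$ is an open surjection. By (8) and Taylor's formula, $|g\circ P|\leqslant C|g^1|^2$ near $X^1$.

Repeat the construction with $X^1$ in place of $X$, and so on. After $k$ steps we have a variety $Z=\{p=0\}$ and an open surjection $Q\colon Z\to X$ such that $|g\circ Q|\leqslant C|p|^{2^k}$ near $Z$. By (F1), $\operatorname{dist}(x,X)\leqslant C|g(x)|^\alpha$ near $X$, where $\alpha$ does not depend on $k$. It remains to take $2^k\alpha\geqslant2$.

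In the polynomial case $p$ has no zeros outside $Z$, which gives the last assertion. ∎

Lemma 4 essentially gives (i) and (ii). To obtain (iii) we shall mix two points, with a penalty which is concave in their weights. Concavity is used as in [15]. A point of weight zero can be placed anywhere, much as a zero column is used in [4].

*Proof of Theorem* 1. Apply Lemma 4 twice. We get varieties $Z=\{p_1=0\}$ and $V=\{p_2=0\}\subset R^\nu$, and open surjections $Q_1\colon Z\to S$ and $Q_2\colon V\to Z$, both satisfying (13).

We treat the polynomial case first. Let $\Delta\supset V$ be a simplex with vertices $a_0,\dots,a_\nu$. Let $r$ be so large a multiple of $|p_2|^2$ that

$$\operatorname{dist}(Q_2(v),Z)\leqslant r(v),\quad \operatorname{dist}(Q_2(v),Z)^2\leqslant\tfrac12r(v)\quad\text{for } v\in\Delta. \tag{14}$$

For $u\in R^{\nu+1}$, $u\neq0$, put $v(u)=\sum u_k^2a_k/|u|^2$. Choose an integer $q\geqslant1$ not smaller than the degrees of $r$ and $|Q_2|^2$. For $w=(u^1,u^2)\neq0$ and $i=1,2$ let

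$$\tau=|u^1|^{2q}+|u^2|^{2q},\quad \lambda_i=|u^i|^{2q}/\tau,\quad v_i=v(u^i),\quad z_i=Q_2(v_i),\quad r_i=r(v_i).$$

Define

$$z=\lambda_1z_1+\lambda_2z_2,\qquad \varphi=\lambda_1\lambda_2|z_1-z_2|^2+\sum_{i=1}^2(3\lambda_i-\lambda_i^2)\,r_i. \tag{15}$$

If $u^i=0$, then $\lambda_i=0$ and the choice of $v_i\in\Delta$ does not matter. The functions $z$ and $\varphi$ are bounded and constant on rays, and $\varphi\geqslant0$. By the choice of $q$, both $\tau z$ and $\tau^2\varphi$ are polynomials in $w$.

Let $\Sigma=\{\tau=1\}$. Taking square roots of barycentric coordinates, we see that every small change of the weights and of $v_1,v_2\in\Delta$ is produced by a small change of $w$ in $\Sigma$. If $\lambda_i=0$, this is true for any initial choice of $v_i$. We establish three properties of (15) on $\Sigma$.

(a) *The map $z$ is an open surjection of $\Sigma\cap\{\varphi=0\}$ onto $Z$.* The equality $\varphi=0$ means that $v_i\in V$ and $z_i=z$ for each $i$ with $\lambda_i>0$. Since $Q_2$ is open on $V$, every nearby point of $Z$ is reached by slightly moving these $v_i$ in $V$. Surjectivity follows by taking $\lambda_1=1$.

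(b) *We have $\operatorname{dist}(Q_1(z),S)\leqslant C\varphi^2$.* By Taylor's formula and (14),

$$|p_1(z)|\leqslant\lambda_1|p_1(z_1)|+\lambda_2|p_1(z_2)|+C\lambda_1\lambda_2|z_1-z_2|^2\leqslant C\varphi.$$

Now use (13).

(c) *If $A$ is large enough, then for all $f$ and $c$ as in* (iii) *the function $F_0=f(Q_1(z))+cA\varphi$ has no local minimum on $\Sigma$ at which $\varphi>0$.*

There is a $C_1>0$, independent of $f$, such that on all the segments $[z_1,z_2]$ the gradient of $f\circ Q_1$ is bounded by $C_1L$ and is Lipschitz with constant $C_1L$. Let $A\geqslant4C_1$. We regard $F_0$ as a function of $\lambda=\lambda_2=1-\lambda_1$, with $v_1,v_2$ fixed.

Suppose that $0<\lambda<1$ and $\varphi>0$. The second derivative of this function is almost everywhere at most

$$C_1L|z_1-z_2|^2-2cA\big(|z_1-z_2|^2+r_1+r_2\big)<0.$$

So the function is strictly concave, and it has no local minimum at $\lambda$.

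Otherwise we may suppose by symmetry that $\lambda=0$ and $r_1>0$. Choose $v_2\in V$ so that $z_2$ is a point of $Z$ nearest to $z_1$. Then $r_2=0$, and (14) gives

$$|z_1-z_2|\leqslant2r_1,\qquad |z_1-z_2|^2+3r_2\leqslant\tfrac12r_1. \tag{16}$$

The derivative of $F_0$ at $\lambda=0$ is therefore at most

$$C_1L|z_1-z_2|+cA\big(|z_1-z_2|^2+3r_2-r_1\big)\leqslant\big(2C_1L-\tfrac12cA\big)r_1<0.$$

This proves (c).

We pass from $\Sigma$ to the whole space. Put $\varepsilon=\tau-1$ and $\kappa=1-\varepsilon^4$. Since $\kappa$ is divisible by $\tau$, the formulas

$$P=Q_1(\kappa z),\qquad \rho_0=\kappa^2\varphi+A_1(\varepsilon^2+\varepsilon^{2m}),\qquad \rho=A\rho_0 \tag{17}$$

define polynomials on $R^N$, $N=2\nu+2$. On each ray, $P$ and $\kappa^2\varphi$ are polynomials in $\varepsilon^4$ with uniformly bounded degrees and coefficients. We can thus choose $m\geqslant2$ and $A_1\geqslant1$ so that on every ray

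$$|\partial_\varepsilon P|+|\partial_\varepsilon(\kappa^2\varphi)|\leqslant A_1\big(|\varepsilon|+|\varepsilon|^{2m-1}\big). \tag{18}$$

Clearly $\rho\to\infty$ at infinity and $W=\Sigma\cap\{\varphi=0\}$. Hence (i) follows from (a).

By (b), $\operatorname{dist}(P,S)\leqslant C(\varphi^2+\varepsilon^4+\varepsilon^{2m})$. Where $|\varepsilon|\leqslant\frac12$, this is at most $C\rho_0^2$, and $\rho_0$ is bounded. Elsewhere it is at most $C\rho_0$, and $\rho_0\geqslant\frac14$. So (ii) holds for large $A\geqslant1$.

By (18), for $f$ and $c$ as in (iii) and $\varepsilon\neq0$,

$$(\operatorname{sign}\varepsilon)\,\partial_\varepsilon F\geqslant(cA-L)A_1\big(|\varepsilon|+|\varepsilon|^{2m-1}\big)>0.$$

Thus $F$ decreases strictly along each ray towards $\Sigma$, and this includes the rays leaving $w=0$. All local solutions of (3) therefore lie on $\Sigma$, where $F=F_0$. Now (iii) follows from (c). The polynomial case is proved.

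In the analytic case, the expressions (15) need not be analytic at $u^i=0$. We shall replace $Q_2$ and $r$ by their Taylor polynomials at a variable point $b$.

Let $r$ be a positive multiple of $|p_2|^2$ such that $\operatorname{dist}(Q_2(b),Z)\leqslant r(b)$ on a compact subanalytic neighbourhood of $V$. On this neighbourhood put

$$\omega(b)=\min\{|v-b|\colon v\in V,\ |Q_2(v)-Q_2(b)|\leqslant r(b)\}.$$

The function $\omega$ is bounded and subanalytic. Since $Q_2\colon V\to Z$ is open, $\omega(b)\to0$ as $b$ tends to a point of $V$. Applying (F1) on the closure of the graph of $\omega$, we find an integer $m\geqslant1$ with

$$\omega(b)^m\leqslant Cr(b). \tag{19}$$

Let $\hat z(b,\xi)$ be the Taylor polynomial of degree $2m-1$ of $\xi\mapsto Q_2(b+\xi)$. Let $\hat r(b,\xi)$ be the corresponding Taylor polynomial of $r$, increased by $A_0|\xi|^{2m}$. Here $\xi$ ranges over a small simplex $\Delta$ with $0$ in its interior, and $b$ over a small open neighbourhood $B$ of $V$. We take them so small that all the segments $[\hat z(b,\xi_1),\hat z(b,\xi_2)]$ lie in a compact neighbourhood of $Z$ on which $Q_1$, $p_1$ are analytic and satisfy (13).

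For large $A_0$, Taylor's formula gives

$$\hat r(b,\xi)\geqslant r(b+\xi)+|\xi|^{2m},\qquad \operatorname{dist}\big(\hat z(b,\xi),Z\big)\leqslant\hat r(b,\xi). \tag{20}$$

In particular, $\hat r=0$ exactly when $\xi=0$ and $b\in V$.

Let a dot denote the derivative at $\delta=0$ along the path $(b+\delta\xi,(1-\delta)\xi)$. For a Taylor polynomial this derivative telescopes to a single term of order $|\xi|^{2m}$. The added term $A_0|\xi|^{2m}$ contributes $-2mA_0|\xi|^{2m}$. Hence, for large $A_0$,

$$\dot{\hat r}<-|\dot{\hat z}|\quad\text{if }\xi\neq0. \tag{21}$$

Now define $z$ and $\varphi$ by (15), with $\xi_i=v(u^i)$, $z_i=\hat z(b,\xi_i)$, $r_i=\hat r(b,\xi_i)$ and $q=4m$. They are bounded and analytic on $\Omega=B\times(R^{2\nu+2}\setminus\{0\})$. We check (a)–(c) on $B\times\Sigma$.

The equality $\varphi=0$ means that $b\in V$ and that $\xi_i=0$ whenever $\lambda_i>0$. Then $z=Q_2(b)$, and (a) follows by moving $b$ in $V$. Property (b) follows from (20) as before.

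In (c) only the case $\lambda_2=0$, $r_1>0$ needs a new argument. If $\xi_1\neq0$, then $F_0=f(Q_1(z_1))+2cAr_1$ has a negative derivative along the path used in (21). If $\xi_1=0$, then $z_1=Q_2(b)$ and $r_1=r(b)$. Take a point $v$ at which $\omega(b)$ is attained, and put $\xi_2=v-b$. By (19),

$$|z_2-z_1|\leqslant r_1+Cr_1^2,\qquad r_2\leqslant Cr_1^2.$$

After shrinking $B$, independently of $f$, we have $\xi_2\in\Delta$ and (16). The earlier argument then applies.

Finally, put

$$P=Q_1(z),\qquad \rho=A\big(\varphi+(\tau-1)^2\big)$$

with $A$ large. The set $W$ is closed in $V\times\Sigma$, hence compact. Since $z$ and $\varphi$ are constant on rays in $(u^1,u^2)$, every local solution of (3) has $\tau=1$. Therefore (i)–(iii) follow from (a)–(c). ∎

In the next two corollaries $S$, $P$, $\rho$ and $W$ are as in Theorem 1.

COROLLARY 1. *Let $f$ be locally Lipschitz, and let $c>0$ be arbitrary. A point $w_0\in W$ is a local solution of* (3) *if and only if $x_0=P(w_0)$ is a local solution of* (1).

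*If $f$ is Lipschitz on $R^n$ with a constant $L<c$, then the global solutions of* (3) *are exactly the points of $W$ lying over global solutions of* (1). *Under the assumptions of* (iii), *the same is true of local solutions.*

*Proof.* Let $\hat x$ be a point of $S$ nearest to $P(w)$. As $w\to w_0$, we have $\hat x\to x_0$ and $\rho(w)\to0$. By (ii), for $w$ near $w_0$,

$$F(w)\geqslant f(\hat x)-C\rho(w)^2+c\rho(w)\geqslant f(\hat x)+\tfrac12c\rho(w). \tag{22}$$

Hence $w_0$ is a local solution if $x_0$ is. The converse holds because $F=f\circ P$ on $W$ and $P\colon W\to S$ is open.

If $f$ is Lipschitz with constant $L$, then (ii) gives $F(w)\geqslant f(\hat x)+(c-L)\rho(w)$ on all of $\Omega$. Together with $P(W)=S$, this proves the assertion on global solutions. The last assertion follows from the first and (iii). ∎

Growth conditions of any order, of the kind considered in Theorem 2 of [16], are transferred as well.

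COROLLARY 2. *Let $f$ be locally Lipschitz, $c>0$, $a\geqslant1$, $w_0\in W$ and $x_0=P(w_0)$. The inequality*

$$f(x)-f(x_0)\geqslant\gamma|x-x_0|^a \tag{23}$$

*holds with some $\gamma>0$ for all $x\in S$ near $x_0$ if and only if*

$$F(w)-F(w_0)\geqslant\gamma_1\big(|P(w)-x_0|^a+\rho(w)\big) \tag{24}$$

*holds with some $\gamma_1>0$ for all $w$ near $w_0$.*

*Proof.* By (ii), $|P(w)-x_0|^a\leqslant2^{a-1}\big(|\hat x-x_0|^a+\rho(w)^{2a}\big)$. Thus (22) and (23) imply (24). Conversely, restricting (24) to $W$ and using (i), we get (23). ∎

We close with three examples which mark the limits of Theorem 1.

EXAMPLE 1. Consider the constraint $x_1x_2=0$ near the origin, and put

$$P(w)=(w_1^9,w_2^9),\qquad \rho(w)=w_1^2w_2^2.$$

Then $P$ is a homeomorphism of the union of the two axes onto itself. The distance from $P(w)$ to the axes is $\min|w_i|^9\leqslant\rho(w)^{9/4}$. So (i) and (ii) hold near the origin.

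The term $\rho$ cannot be omitted. An analytic map of a ball into the union of the axes takes all its values in one axis, so it is not open over the origin.

The substitution $P$ cannot be omitted either. A differentiable $\rho\geqslant0$ has zero gradient on its zero set, so $f+c\rho$ can have a local minimum there only if $\nabla f=0$.

EXAMPLE 2. Theorem 1 fails for constraints of class $C^\infty$, even if $P$ and $\rho$ are only required to be of class $C^\infty$. The set

$$S=\{0\}\cup\{1/k\colon k=1,2,\dots\}$$

is the zero set of a $C^\infty$ function. All its points are local solutions for $f(x)=x$.

Suppose that (i) and (ii) hold with $W$ compact. By the proof of Corollary 1, every point of $W$ is a local minimum of $P+\rho$, and so it is a critical point of $P$. By Yomdin's theorem [20], for every $\alpha>0$ the critical values taken by a $C^\infty$ function on a compact set can be covered by $O(\delta^{-\alpha})$ intervals of length $\delta$. But the number of such intervals needed to cover $S$ is of order $\delta^{-1/2}$, a contradiction.

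EXAMPLE 3. In the polynomial part of Theorem 1, local solutions in (iii) cannot be replaced by stationary points. Let $S=\{0,1\}$ and $f=0$. If $\rho$ had no stationary point outside $W$, then every set $\{\rho\leqslant\delta\}$, $\delta>0$, would be a deformation retract of $R^N$, because $\rho\to\infty$ at infinity. By (i) and (ii), this set is disconnected for small $\delta$.
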